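# The Complex Rank of a Game: Computing Nash Equilibria via Optimization Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cut-and-Play algorithm treats the payoffs of a game as known and discovers the players' feasible sets through an optimization oracle. We ask for which payoffs polynomially many oracle calls suffice, and we answer this question for two players with bounded polyhedral hulls. Fix the matrices $A$ and $B$ of the players' bilinear terms. If $\alpha A+\beta B$ has rank at most one for some *complex* weights, not both zero, whose ratio is not a negative real number, then an exact equilibrium can be computed in expected oracle-polynomial time. Otherwise, every randomized algorithm needs exponentially many calls. Real weights give the known rank-one games. Nonreal weights give a new tractable class, which contains the interaction of Shapley's cyclic game. We solve this class with a random walk on an adaptive planar subdivision.

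## 1 Introduction

A player who decides by solving an optimization problem seldom comes with a list of strategies. What we usually have is a solver that optimizes linear functions over the player's feasible set. For a single decision-maker, this is enough: by the ellipsoid method, polynomially many calls solve any linear program over the convex hull of that set [11].

Carvalho, Dragotto, Lodi, and Sankaranarayanan [4] brought this viewpoint to nonconvex games. Their Cut-and-Play (CnP) algorithm keeps the payoffs fixed, solves the game on outer approximations of the feasible sets, and derives cuts from the players' solvers. They prove finite termination without bounding the number of calls. Because CnP separates the known interaction from the unknown feasible sets, it suggests a classification problem:

> *For which interactions does computing an equilibrium reduce, in polynomial time, to optimizing over the players' feasible sets, whatever these sets are?*

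Earlier work suggests that the answer should be the games of rank at most one, up to a rescaling of the payoffs. We show that this misses exactly one family.

**Our Contributions.** We consider two-player reciprocally-bilinear games with bounded polyhedral hulls.

(i.) We introduce the *complex rank* of an interaction and prove that a polynomial reduction exists if and only if this rank is at most one (Theorem 1). The theorem covers every pair of rational matrices, including rectangular and singular pairs.

(ii.) We give an algorithm for the missing family, in which every nontrivial real combination of the two matrices has rank two. It finds approximate zeros of certain planar vector fields, not necessarily monotone, with polylogarithmically many evaluations (Theorem 2).

(iii.) We prove that the complex rank is the size of the largest subinteraction with positive eigenvalues (Theorem 3). This yields an unconditional exponential lower bound for *each* remaining interaction.

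(iv.) We obtain a new class of explicitly described bilinear games that are solvable in expected polynomial time (Corollary 1).

**Outline.** Section 2 reviews related work, and Section 3 states the model and the main theorem. Sections 4 and 5 develop the algorithm. Section 6 proves the lower bound, Section 7 gives applications, and Section 8 concludes. Two routine proofs are in the appendices.

## 2 Literature Review

**Oracle Methods.** CnP approximates the players' hulls from outside, whereas the method of Carvalho, Lodi, and Pedroso [5] approximates them from inside. Zero-sum games reduce to optimization through the theory of Grötschel, Lovász, and Schrijver [11]. We know of no earlier classification of the interactions that admit such a reduction.

**Low-Rank Games.** Kannan and Theobald [15] ordered bimatrix games by $\operatorname{rank}(A+B)$. Adsul et al. [1] solved rank one in polynomial time, and Mehta [18] proved PPAD-hardness at rank three. Heyman and Gupta [12] used matrix pencils to minimize the rank over positive affine transformations of the payoffs, which involve real weights only.

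The closest work is that of Garg, Jiang, and Mehta [10], who extended the rank-one algorithm to general polytopes. They also handle $A$ or $B$ of constant rank, provided that the polytopes have a constant number of independent equations in standard form. Our new class falls under neither result.

**Planar Search.** Finding an approximate zero of a general planar Lipschitz field takes exponentially many evaluations in the number of digits of accuracy [13]. The same holds for stationary points of smooth functions, as shown by Vavasis [21] and, for randomized algorithms, by Bubeck and Mikulincer [3]; see also [14]. Our lower bound reduces from [3] by letting one player imitate the other, an idea from [17] that is also used in [2].

Our algorithm combines three classical tools: the flux argument behind Bendixson's criterion, Whitney-type decompositions [20], and Cheeger's inequality [6, 16].

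## 3 The Problem and Our Assumptions

### 3.1 Games over a Fixed Interaction

**Definition 1 (Game over an Interaction).** An *interaction* is a pair $(A,B)$ of rational $p\times q$ matrices. In a *game over* $(A,B)$, the players solve

$$\max\{x^\top Ay-s:(x,s)\in\mathcal X^1\},\qquad \max\{x^\top By-t:(y,t)\in\mathcal X^2\},$$

where $\mathcal X^1\subseteq\mathbb R^{p+1}$ and $\mathcal X^2\subseteq\mathbb R^{q+1}$ are nonempty. The game has *size* $L$ if each $\mathcal P^i=\operatorname{conv}(\mathcal X^i)$ is a rational polytope whose vertices have encoding length at most $L$.

The coordinates $s$ and $t$ are private costs. They absorb all linear terms, including those of variables that do not interact. Thus, every two-player separable-payoff game in the linear form of [4] has this shape.

By [4, Theorem 1], taking means maps the Mixed Nash Equilibria (MNEs) onto the pure equilibria of the game on $\mathcal P^1\times\mathcal P^2$. A player's *regret* is the most that the player can gain by deviating. An *$\varepsilon$-equilibrium* is a point of $\mathcal P^1\times\mathcal P^2$ at which both regrets are at most $\varepsilon$.

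### 3.2 Oracle Access

The interaction is fixed, and all constants may depend on it. An algorithm receives $L$ and one oracle per player. Given a rational linear objective, the oracle returns a maximizer over $\mathcal X^i$ of encoding length at most $L$. By [11, Chapters 4–6], the following tasks take oracle-polynomial time:

(a.) solving linear programs that impose membership in $\mathcal P^i$, or an inequality for every vertex of $\mathcal P^i$ that depends affinely on that vertex;

(b.) writing a rational point of $\mathcal P^i$ as a convex combination of affinely independent vertices;

(c.) minimizing $c^\top\xi+\lambda|E\xi-z|^2$ exactly over $\xi\in\mathcal P^i$, for rational data with $\lambda>0$.

For (c.), the vector $E\xi$ is the same at all minimizers. It has polynomial encoding length, because it is determined by the stationarity equations on the affine hull of a face. Continued fractions recover it from an approximate minimizer, and a linear program then gives an exact minimizer.

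Our randomized algorithms never return a wrong answer. This loses no generality, since an equilibrium can be verified in oracle-polynomial time.

### 3.3 The Dichotomy

**Definition 2 (Complex Rank).** A nonzero pair $(\alpha,\beta)\in\mathbb C^2$ is *admissible* if $\alpha\bar\beta$ is not a negative real number. The *complex rank* of $(A,B)$ is

$$r(A,B)=\min\{\operatorname{rank}(\alpha A+\beta B):(\alpha,\beta)\text{ admissible}\}.$$

**Theorem 1.** *Let $(A,B)$ be an interaction.*

*(i.) If $r(A,B)\le1$, a randomized algorithm computes an exact MNE of every game of size $L$ over $(A,B)$ in expected oracle time polynomial in $L$.*

*(ii.) If $r(A,B)\ge2$, there is $c>0$ such that, for all large $L$, every randomized algorithm for this task makes at least $2^{cL}$ oracle calls in expectation on some game of size $L$.*

**Example 1 (Shapley's Interaction).** Each player divides a fixed budget among three activities, subject to private constraints and costs. The bilinear terms are

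$$x_1y_1+x_2y_2+x_3y_3\qquad\text{and}\qquad x_1y_2+x_2y_3+x_3y_1,$$

as in the game where fictitious play cycles [19]. After we eliminate the budget equations, the matrices are $2\times2$, and $A^{-1}B$ has eigenvalues $e^{\pm2\pi i/3}$. Every nontrivial real combination has rank two, but $r(A,B)=1$, so the interaction is tractable. If both players instead receive the first bilinear term, we obtain a potential game with $r(A,B)=2$, which is intractable.

## 4 Algorithmic Scheme

We first dispose of rounding and of real weights. We then turn the remaining case into a problem in the plane.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the corresponding operator norm, and $\Delta$ for the Laplacian.

### 4.1 Rounding and Real Weights

The first proposition is a standard rounding argument, as in [7]. The second is the bisection method of [1, 10] in oracle form. The appendices contain the proofs.

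**Proposition 1.** *There is a polynomial $\chi$ such that a rational $2^{-\chi(L)}$-equilibrium can be converted into an exact MNE in oracle-polynomial time.*

**Proposition 2.** *Suppose $\operatorname{rank}(\alpha A+\beta B)\le1$ for real $\alpha,\beta\ge0$, not both zero. Then an $\varepsilon$-equilibrium can be computed in oracle time polynomial in $L$ and $\log(1/\varepsilon)$.*

### 4.2 Planar Reformulation

The next theorem is proved in Section 5.

**Theorem 2.** *Fix a rational $2\times2$ matrix $N$ with no real eigenvalue, and let $K\ge1\ge\varepsilon>0$. Let $u,v:\mathbb R^2\to\mathbb R$ be convex with $K$-Lipschitz gradients. Suppose that*

$$G=\nabla u+N\nabla v$$

*satisfies $z^\top G(z)>0$ for $|z|\ge1$. Given $K$, $\varepsilon$, and oracles for the two gradients, a randomized algorithm finds $z$ with $|G(z)|\le\varepsilon$. The expected number of evaluations and the encoding lengths of the evaluation points are polynomial in $\log(2K/\varepsilon)$. The expected time is polynomial in this quantity and in the length of the answers.*

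*Proof of Theorem 1(i.).* By Proposition 1, it suffices to compute an $\varepsilon$-equilibrium in expected time polynomial in $L$ and $\log(1/\varepsilon)$. We may assume that Proposition 2 does not apply. Then $\operatorname{rank}A\ge2$, and $\alpha A+\beta B=ab^\top$ for complex vectors $a,b$ and weights with $\alpha/\beta$ nonreal.

This identity and its conjugate express $A$ and $B$ as combinations of $ab^\top$ and $\bar a\bar b^\top$. Hence $A$ has rank two, and its row and column spaces contain those of $B$. We can therefore write

$$A=UV^\top,\qquad B=UMV^\top,$$

with rational matrices, where $U$ and $V$ have two independent columns. The $2\times2$ matrix $M$ has the nonreal eigenvalue $-\alpha/\beta$.

Let $R=2^{O(L)}$, $R\ge 1$, bound $|U^\top x|$ and $|V^\top y|$ on the polytopes. For a rational $0<\eta\le1$, define the Moreau-type regularizations

$$u(z)=\min_{(x,s)\in\mathcal P^1}\Big\{s+\frac{|z-U^\top x|^2}{2\eta}\Big\},\qquad v(z)=\max_{(y,t)\in\mathcal P^2}\Big\{z^\top MV^\top y-t-\frac\eta2|V^\top y|^2\Big\}.$$

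Both functions are convex with $O(1/\eta)$-Lipschitz gradients. Task (c.) computes optimizers $(x,s)$ and $(y,t)$, and these give $\nabla u(z)=(z-U^\top x)/\eta$ and $\nabla v(z)=MV^\top y$. With $N=-M^{-1}$, we get

$$G(z)=\frac{z-U^\top x}{\eta}-V^\top y.$$

For $|z|>2R$, we have $z^\top G(z)\ge|z|(|z|-2R)>0$. Applying Theorem 2 to $u(4Rz)/(4R)$ and $v(4Rz)/(4R)$ yields a point $z$ with $|G(z)|\le\eta$.

Consider the optimizers at this point. By first-order optimality, $(x,s)$ maximizes $\nabla u(z)^\top U^\top x'-s'$ over $\mathcal P^1$. Since $|\nabla u(z)-V^\top y|\le\eta$, player 1 has regret at most $2R\eta$.

Player 2 is within $\eta R^2/2$ of a best response to $z$. Moreover, $|z-U^\top x|=\eta|\nabla u(z)|\le\eta(R+1)$, so player 2 has regret $O(R^2\eta)$. We conclude by taking $\eta$ of order $\varepsilon/R^2$. ∎

## 5 The Walk-and-Wind Algorithm

The field $G$ winds once along a large loop, and we would like to shrink this loop around a zero. A straight cut may be expensive, because $G$ can be nearly zero along all of it. We therefore cut along paths chosen by a random walk.

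In this section, $C$ and $c$ denote positive constants depending only on $N$. Fix an integer $\kappa\ge1+\|N\|$, so that $G$ is $\kappa K$-Lipschitz. Let $n$ be the least integer with $2^n\ge64\kappa K/\varepsilon$, and set

$$\delta=2^{-n},\qquad \varphi=\max\{|G|,\varepsilon\},\qquad \psi=u+v.$$

The whole algorithm stops as soon as an evaluation shows $|G|\le\varepsilon$. Each construction below is understood to succeed unless this happens first.

### 5.1 An Adaptive Subdivision

A *square* is a closed dyadic square of side at most $1$. A square $Q$ has center $z_Q$ and side $\ell_Q$, and $3Q$ is its concentric dilate by a factor of three. Let $\omega(Q)$ be the maximum of $|\nabla\psi(z)-\nabla\psi(z_Q)|$ over the four corners $z$ of $3Q$.

**Definition 3 (Cell).** A square $Q$ is *flat* if $15\kappa\,\omega(Q)\le\varphi(z_Q)$. It is *good* if each of the nine squares of side $\ell_Q$ in $3Q$ is contained in a flat square. A *cell* is a maximal good square.

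**Lemma 1.** *The cells tile the plane and have sides at least $\delta$. The sides of touching cells differ by a factor of at most two. For every cell $Q$,*

$$|G(z)-G(z_Q)|\le\varphi(z_Q)/2\qquad\text{for all }z\in Q.\tag{1}$$

*The cell containing a given square of side $\delta$ can be found with $O(n^2)$ evaluations.*

*Proof.* We have $\omega(Q)\le3\sqrt2K\ell_Q$ and $45\sqrt2<64$. Thus all squares of side $\delta$ are flat, and hence good. This proves the first claim.

If $Q$ is good and $Q'$ touches it with $\ell_{Q'}\le\ell_Q/2$, then $3Q'\subseteq3Q$, so $Q'$ is good. A cell touching $Q$ with side at most $\ell_Q/4$ would therefore have a good parent, which is impossible.

To prove (1), let $Q'\supseteq Q$ be flat. Subtract from $u$ and $v$ their tangent planes at $z_{Q'}$, obtaining nonnegative convex functions $\bar u$ and $\bar v$. On $3Q'$, their sum is largest at a corner, where convexity bounds it by $3\ell_{Q'}\omega(Q')$. For $z\in Q'$ and a unit vector $d$,

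$$\ell_{Q'}\,d^\top\nabla\bar u(z)\le\bar u(z+\ell_{Q'}d)-\bar u(z)\le3\ell_{Q'}\omega(Q'),$$

and the same holds for $\bar v$. Hence $|G-G(z_{Q'})|\le3\kappa\omega(Q')\le\varphi(z_{Q'})/5$ on $Q'$. It follows that $\varphi(z_Q)\ge\frac45\varphi(z_{Q'})$ and that $|G-G(z_Q)|\le\frac25\varphi(z_{Q'})$ on $Q$. This gives (1).

Finally, a square of side $\delta$ lies in $n+1$ squares, and deciding whether one of them is good takes $O(n)$ flatness tests. ∎

Two cells are *adjacent* if they share a segment of positive length. By Lemma 1, a cell has at most eight adjacent cells, and we can compute them locally. We never build the whole subdivision.

### 5.2 An Isoperimetric Inequality

The following lemma is the only place where the eigenvalues of $N$ matter.

**Lemma 2.** *Let $\mathcal S$ be a finite set of cells of side less than $1$, with union $\Omega$. Then*

$$\sum_{Q\in\mathcal S}\ell_Q\varphi(z_Q)\le Cn\int_{\partial\Omega}\varphi\,ds.$$

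*Proof.* Define a nonnegative measure $\mu$ by

$$\mu(E)=\int_{E\cap\Omega}\Delta\psi\,dz+\int_{E\cap\partial\Omega}\varphi\,ds.$$

We bound its total mass, and then show that it places enough mass near every cell of $\mathcal S$.

*Step 1: the flux.* Write $N=\varrho\,W\Theta_\theta W^{-1}$, where $W$ is real, $\varrho>0$, and $\Theta_\theta$ is the rotation by an angle with $|\theta|<\pi$. Let $P=W^{-\top}\Theta_{-\theta/2}W^{-1}$. The symmetric parts of $P$ and $PN$ are positive multiples of $W^{-\top}W^{-1}$, since $\cos(\theta/2)>0$. The Hessians of $u$ and $v$ are positive semidefinite, so almost everywhere

$$\operatorname{div}(PG)=\operatorname{tr}(P\nabla^2u)+\operatorname{tr}(PN\nabla^2v)\ge c\,\Delta\psi.$$

The divergence theorem for the Lipschitz field $PG$ on $\Omega$ gives

$$\mu(\mathbb R^2)\le C\int_{\partial\Omega}\varphi\,ds.\tag{2}$$

*Step 2: a gradient varies near each cell.* Fix $Q\in\mathcal S$, and put $\ell=\ell_Q$ and $\gamma=\varphi(z_Q)/(250\kappa)$. Let $a$ and $b$ be the means of $\nabla u$ and $\nabla v$ over $Q$, and define

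$$e(z)=\max\{|\nabla u(z)-a|,\ |\nabla v(z)-b|\}.$$

The mean of $G$ over $Q$ is $a+Nb$. By (1), every $z\in\mathbb R^2$ therefore satisfies

$$\varphi(z)\ge\varphi(z_Q)/2-\kappa e(z)=\kappa(125\gamma-e(z)).\tag{3}$$

The parent of $Q$ is not good. Hence some square $Q'$ of side $2\ell$, equal to or touching that parent, is not flat. The set $3Q'$ lies within distance $8\ell$ of $z_Q$. If $e<2\gamma$ held throughout $3Q'$, then $\omega(Q')\le8\gamma$, and (3) would give

$$15\kappa\omega(Q')\le120\kappa\gamma<\varphi(z_{Q'}),$$

making $Q'$ flat. Thus $e(z_1)\ge2\gamma$ for some $z_1\in3Q'$.

Suppose $|\nabla u(z_1)-a|\ge2\gamma$; the case of $v$ is identical. Let $d$ be a unit vector within $60^\circ$ of $\nabla u(z_1)-a$. For $\lambda\ge0$, convexity gives

$$d^\top(\nabla u(z_1+\lambda d)-a)\ge d^\top(\nabla u(z_1)-a)\ge\gamma.$$

Consequently, $e\ge\gamma$ on a sector of area $\pi\ell^2/3$ inside the open disk $D_Q$ of center $z_Q$ and radius $9\ell$.

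*Step 3: the variation is charged to $\mu$.* Let $g=\mathbf 1_\Omega\max\{\gamma-e,0\}$. We have $|\nabla e|\le\Delta\psi$ almost everywhere, and $\max\{\gamma-e,0\}\le\varphi$ by (3). The total variation measure of $g$, including its jump on $\partial\Omega$, is therefore at most $\mu$.

We use two forms of Poincaré's inequality; see [8, Sections 4.5 and 5.6]. First, if a function of bounded variation vanishes on a fixed fraction of a disk, then its $L^1$ norm there is at most a constant times the radius times its variation in the disk. Second, the same bound holds on a square for a function of mean zero.

We apply the first form to $g$, using Step 2, and the second to $\nabla u-a$ and $\nabla v-b$:

$$\int_{D_Q}g\le C\ell\,\mu(D_Q),\qquad \int_Qe\le C\ell\int_Q\Delta\psi\le C\ell\,\mu(D_Q).$$

Since $\gamma\le g+e$ on $Q$, we obtain $\gamma\ell^2\le C\ell\mu(D_Q)$. Equivalently, $\ell_Q\varphi(z_Q)\le C\mu(D_Q)$.

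The cells of $\mathcal S$ have at most $n$ different sides. For each side, a point belongs to boundedly many disks $D_Q$. Summing over $\mathcal S$ and using (2) completes the proof. ∎

### 5.3 Building Safe Paths

In the rest of this section, lengths, distances, and diameters use the maximum norm.

**Definition 4 (Safe Path).** A polygonal path is *safe* if each of its segments lies in a cell $Q$ with $|G(z_Q)|>\varepsilon$.

We evaluate $G$ at the center of every cell that we use, so all paths below are safe unless the algorithm has stopped. By (1), the values of $G$ on a safe segment lie in an open half-plane bounded by a line through the origin. The winding number of $G$ along a safe loop is therefore that of the polygon joining its values at the vertices, and we can compute it exactly.

**Lemma 3.** *There is a power of two $\tau=O(n^3)$ with the following property. Given a dyadic point $z\in[-4,4]^2$ and a power of two $\sigma\le1/\tau$, we can construct, in expected polynomial time, a safe path from $z$ to the center of a square of side $\sigma$. The path has at most $\tau+1$ segments, each of length at most $\sigma$.*

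*Proof.* Let $m(Q)$ be the largest power of two not exceeding $\ell_Q\varphi(z_Q)$. Consider the walk that moves from $Q$ to each adjacent cell $Q'$ with probability

$$\tfrac1{16}\min\{1,m(Q')/m(Q)\},$$

and otherwise stays at $Q$. It is reversible with respect to $m$, and it stays put with probability at least $1/2$.

Let $\mathcal S_0$ consist of the cells of side less than $1$ in $[-5,5]^2$. By (1), the integral of $\varphi$ over a shared segment $Q\cap Q'$ is at most $3\min\{m(Q),m(Q')\}$. Lemma 2 thus shows that every $\mathcal S\subseteq\mathcal S_0$ satisfies

$$\sum_{Q\in\mathcal S,\;Q'\notin\mathcal S}m(Q)\Pr(Q\to Q')\ge\Phi\,m(\mathcal S),\qquad\text{where }\Phi=c/n.$$

Under this condition, Cheeger's inequality for killed reversible chains [16] states that the transition matrix restricted to $\mathcal S_0$ has largest eigenvalue at most $1-\Phi^2/2$. Its eigenvalues are nonnegative because the walk stays put with probability at least $1/2$. By the Cauchy–Schwarz inequality, a walk started at $Q_0$ remains in $\mathcal S_0$ for $\tau$ steps with probability at most

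$$(1-\Phi^2/2)^\tau\sqrt{m(\mathcal S_0)/m(Q_0)}.$$

The field $G$ has a zero in the Euclidean unit disk, since it points outward on the boundary. Hence $\varepsilon\le\varphi\le9\kappa K$ on $[-5,5]^2$, and the ratio under the square root is $2^{O(n)}$. For a suitable $\tau=O(n^3)$, the probability is at most $1/2$.

Start the walk at a cell containing $z$. If it is outside $\mathcal S_0$ at some time up to $\tau$, then it either meets a cell of side $1$ or crosses a distance of at least $1$ through at most $\tau$ cells. In both cases it meets a cell of side at least $1/\tau\ge\sigma$. We stop at the first such cell, and we restart if none appears within $\tau$ steps. The expected number of attempts is at most two.

Join $z$ successively to the midpoints of the shared segments crossed by the walk. The last point lies in a square of side $\sigma$ contained in the final cell. Join it to the center of that square. ∎

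The walk does not let us choose the endpoint. However, there are few possible endpoints, and bisection lets us connect them.

**Lemma 4.** *Let $\rho$ be a power of two with $\delta\le\rho\le1$, and let $a,b\in[-4,4]^2$ be dyadic points at distance at most $\rho$. In expected polynomial time, we can construct a safe path from $a$ to $b$ that has $O(\tau^3)$ segments and stays within $2\rho$ of the segment $[a,b]$.*

We call such a path a *link*.

*Proof.* Let $a=z_0,\dots,z_{2^n}=b$ be equally spaced points. Consecutive points lie in squares of side $\delta$ that share a corner. Two segments through this corner join them safely.

Set $\sigma=\rho/\tau$. When we first inspect $z_i$, we apply Lemma 3, store the path, and call its endpoint the *anchor* of $z_i$. This path stays within $(\tau+1)\sigma\le2\rho$ of $z_i$. Every anchor is the center of a square of side $\sigma$ within $3\rho$ of $a$, so there are at most $(6\tau+1)^2$ possible anchors.

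We grow a tree of anchors, starting with that of $a$. While the anchor of $b$ is outside the tree, bisection finds an index $i$ such that the anchor of $z_i$ is inside the tree and that of $z_{i+1}$ is outside. This takes $n$ inspections. The two stored paths and the path from $z_i$ to $z_{i+1}$ attach the new anchor with $O(\tau)$ segments.

After $O(\tau^2)$ such steps, the tree contains the anchor of $b$. The path in the tree, extended by the stored paths of $a$ and $b$, is the required link. ∎

### 5.4 The Algorithm

**Algorithm 1: Walk-and-Wind**

*Data:* $K$, $\varepsilon$, and oracles for $\nabla u$ and $\nabla v$.
*Result:* the first evaluated point with $|G|\le\varepsilon$.

1. Divide the boundary of $[-2,2]^2$ into pieces of length $\rho=1/4$, and replace each piece by a link. Call the resulting loop $\Gamma$, and set $d\gets8$.
2. Set $\rho\gets d/64$. Divide each segment of $\Gamma$ into 64 equal parts. Let $z_i$ be the resulting vertices, and let $g_i$ be $z_i$ rounded down to the grid $\rho\mathbb Z^2$.
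3. Build a link from each $z_i$ to $g_i$. Build one link for each grid edge in the smallest grid rectangle containing all the $g_i$.
4. Form the following candidate loops. For each grid square of that rectangle, take the four links of its edges. For each $i$, take the segment $[z_i,z_{i+1}]$, the link to $g_{i+1}$, the links of a shortest grid path to $g_i$, and the link back to $z_i$.
5. Replace $\Gamma$ by a candidate along which $G$ has nonzero winding number. Set $d\gets d/2$ and return to Step 2.

*Proof of Theorem 2.* We maintain that $\Gamma$ is safe, has diameter at most $d$, and has nonzero winding number.

Each initial link lies, together with the piece it replaces, in a rectangle disjoint from the unit disk. Thus the initial loop winds once around the origin. Since $z^\top G(z)>0$ along it, the field $G$ also winds once. The diameter of this loop is at most $5$.

Consider an iteration with $d\ge64\delta$, so that $\rho\ge\delta$. Subtract from $\Gamma$ all candidates of the second kind. What remains is a closed walk in the grid rectangle, with its edges replaced by links. This is an integer combination of candidates of the first kind. Winding numbers are additive, so Step 5 finds a candidate.

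Before its segments are replaced by links, each candidate lies in a box of side $2\rho$. Its diameter is therefore at most $6\rho\le d/2$, which preserves the invariant. It also lies within $3\rho$ of the bounding box of $\Gamma$. These displacements sum to at most $3/4$ over all iterations. The initial loop lies in $[-5/2,5/2]^2$, so all points remain in $[-4,4]^2$, as Lemma 4 requires.

The algorithm must stop before reaching $d\le32\delta$. Otherwise, $|G|>\varepsilon$ at an evaluated vertex of $\Gamma$, while $G$ varies along $\Gamma$ by at most $32\sqrt2\,\kappa K\delta<\varepsilon$. The winding number would then be zero. Hence there are at most $n$ iterations.

Every loop consists of boundedly many links and at most one further segment. It therefore has $O(\tau^3)$ segments, and each iteration builds $O(\tau^3)$ links. All points are dyadic, and their encoding lengths grow by $O(n)$ per iteration. The expected cost is polynomial. ∎

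## 6 The Lower Bound

We show that every interaction of complex rank at least two contains an arbitrarily accurate copy of a two-dimensional coordination game. We then hide a stationary-point problem in one player's private cost.

### 6.1 Hidden Coordination

**Theorem 3.** *The complex rank $r(A,B)$ is the largest $m$ for which there are real matrices $S\in\mathbb R^{p\times m}$ and $T\in\mathbb R^{q\times m}$ such that $S^\top AT=I$ and all eigenvalues of $S^\top BT$ are real and positive.*

The proof is a form of pole assignment [22]. It uses the following fact from Kronecker's theory [9, Chapter XII, §3]: if $(B-\lambda A)k(\lambda)=0$ has a nonzero real polynomial solution, then a solution of least degree has linearly independent coefficient vectors.

*Proof.* Given such $S$ and $T$, the matrix $\alpha I+\beta S^\top BT$ is invertible for every admissible pair. Hence $r(A,B)\ge m$.

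Conversely, let $r=r(A,B)\ge1$; we allow real entries in this argument. Suppose $q>r$. We find a real hyperplane $H=\{y:\nu^\top y=0\}$ such that restricting both matrices to $H$ keeps the complex rank at least $r$. The restriction lowers the rank of any combination by at most one. It preserves that rank if the combination has a complex kernel vector $k$ with $\nu^\top k\ne0$.

First, suppose that some combination has rank $q$. Up to scaling, only finitely many combinations then have a nontrivial kernel. Pick one nonzero kernel vector for each, and choose a nonzero real $\nu$ that annihilates none of them. These combinations keep their rank, and all others have rank $q-1\ge r$ on $H$.

Second, suppose that every combination has rank less than $q$. Let $k(\lambda)=\sum_{i=0}^j\lambda^ik_i$ be a real polynomial solution of least degree. Its coefficients are independent, so we can choose a real $\nu$ with

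$$\nu^\top k(\lambda)=(\lambda-1)^j.$$

For $\lambda\ne1$, the vector $k(\lambda)$ shows that $B-\lambda A$ keeps its rank. The vector $k_j$ shows the same for $A$. Only multiples of $B-A$ can lose rank, and their weights are not admissible.

Repeating this argument on columns and rows leaves a pair of $r\times r$ matrices whose admissible combinations are all invertible. In particular, the first matrix is invertible, and a change of basis makes it the identity. The second then has no eigenvalue outside $(0,\infty)$. ∎

### 6.2 Hard Feasible Sets

A point $z\in[0,1]^2$ is *$\eta$-stationary* for $f$ if $-\nabla f(z)$ is within distance $\eta$ of the normal cone of the square at $z$.

**Theorem 4 (Bubeck and Mikulincer [3, Section 6]).** *Consider functions $f:[0,1]^2\to\mathbb R$ with $1$-Lipschitz gradient. Every randomized algorithm that finds an $\eta$-stationary point needs, in the worst case, an expected number of evaluations of $f$ at least $\eta^{-1/2}/\operatorname{polylog}(1/\eta)$.*

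Let $h=2^{-k}$ and $\Lambda=h\mathbb Z^2\cap[0,1]^2$. We use one elementary observation. Let $F$ be strongly convex with Lipschitz gradient, and let $z^*$ minimize it on the square. For any random point $Z\in\Lambda$,

$$\mathbb EF(Z)\le\min_\Lambda F+O(h^2)\quad\Longrightarrow\quad\mathbb E|Z-z^*|^2=O(h^2).\tag{4}$$

Indeed, a grid point $z'$ nearest to $z^*$ lies on every side of the square that contains $z^*$. Hence $\nabla F(z^*)^\top(z'-z^*)=0$, and $F(z')\le F(z^*)+O(h^2)$. Strong convexity then gives (4). The constants do not change if we add a linear function to $F$.

*Proof of Theorem 1(ii.).* Let $f$ be as in Theorem 4, and let $k$ be large.

*Normalization.* We may assume that $f(0)=0$. For each coordinate vector $e_i$ with $|f(e_i)|>3$, subtract a multiple of $z_i$ so that $f(e_i)=\pm3$, keeping its sign. Both before and after this change, $\partial_if$ has that sign throughout the square, and its magnitude is at least $3-\frac12-\sqrt2>1$. The $\eta$-stationary points for $\eta<1$ are thus unchanged, and $f$ is now bounded by an absolute constant.

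*The game.* Take $S$ and $T$ from Theorem 3. Change bases so that $S^\top BT$ is upper triangular while $S^\top AT=I$, and keep only the first two columns of $S$ and $T$. Multiply the second column of $T$ by $h^2$ and that of $S$ by $h^{-2}$. Finally, round all entries to multiples of $h^4$. The resulting rational matrices have encoding length $O(k)$ and satisfy

$$S^\top AT=I+O(h^2),\qquad S^\top BT=D+O(h^2),\tag{5}$$

where $D$ is a fixed diagonal matrix with positive diagonal entries.

Let $s(z)$ and $t(w)$ be $(|z|^2+f(z))/2$ and $w^\top Dw/2$, each rounded to the nearest multiple of $h^2/8$. Define

$$\mathcal X^1=\{(Sz,s(z)):z\in\Lambda\},\qquad\mathcal X^2=\{(Tw,t(w)):w\in\Lambda\}.$$

This game has size $O(k)$. By (5), $S$ and $T$ are injective, so we identify strategies with grid points.

*Simulating the oracles.* The set $\mathcal X^2$ does not depend on $f$. Consider a linear objective on $\mathcal X^1$.

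Suppose first that its coefficient on $s$ is nonnegative. The second differences of $s$ along horizontal and vertical grid lines are at least $h^2/2-4(h^2/16)>0$. Hence one of the four corners is optimal.

Otherwise, we must minimize $s(z)-b^\top z$ over $\Lambda$ for a known vector $b$. Let $z^*(b)$ minimize

$$F_b(z)=(|z|^2+f(z))/2-b^\top z$$

over the square. By (4), every optimal grid point is within $O(h)$ of $z^*(b)$. Moreover, $z^*(b)$ is the fixed point of the $\frac12$-contraction

$$z\mapsto\operatorname{proj}_{[0,1]^2}\big(b-\nabla f(z)/2\big).$$

We locate it within $O(h)$ by $O(k)$ iterations, approximating gradients within $h$ by finite differences. We then compare the boundedly many nearby grid points. Each oracle call thus costs $O(k)$ evaluations of $f$.

*Decoding an equilibrium.* Let $\bar z$ and $\bar w$ be the mean grid points in an MNE. By (5), player 2 minimizes $w^\top Dw/2-\bar z^\top Dw$ over $\Lambda$, in expectation and up to $O(h^2)$. On the square, the minimizer is $\bar z$, so (4) gives $|\bar w-\bar z|=O(h)$.

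The same argument for player 1 gives $|\bar z-z^*|\le Ch$, where $z^*=z^*(\bar w)$ and $C$ is a constant. The optimality condition at $z^*$ places

$$-\nabla f(z^*)-2(z^*-\bar w)$$

in the normal cone. Hence $z^*$ is $O(h)$-stationary.

Move every coordinate of $\bar z$ that is within $Ch$ of $0$ or $1$ to that endpoint. The resulting point is within $O(h)$ of $z^*$, and its normal cone contains that of $z^*$. It is therefore also $O(h)$-stationary.

By Theorem 4, computing an MNE requires $2^{k/2}/\operatorname{poly}(k)$ oracle calls in expectation for some $f$. Taking $k$ proportional to $L$ proves the claim. ∎

## 7 Applications

### 7.1 Explicitly Described Games

Fixing the interaction does not fix the number of variables in the players' problems.

**Corollary 1.** *Fix $(A,B)$ with $r(A,B)\le1$. Let the players choose vectors $\xi$ and $\zeta$, with bilinear terms $(E\xi)^\top A(F\zeta)$ and $(E\xi)^\top B(F\zeta)$. The rational matrices $E$ and $F$, the linear terms, and the nonempty bounded feasible sets are part of the input.*

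*If the sets are given by rational linear inequalities, an exact equilibrium can be computed in expected polynomial time. If they also have integrality constraints, the same holds with an oracle for mixed-integer linear programming.*

*Proof.* Map each strategy to its image under $E$ or $F$, together with its private cost. The resulting game has polynomial size, and each oracle call is one linear or mixed-integer linear program. Apply Theorem 1, and lift each pure strategy in the supports by solving one more such program. ∎

Corollary 1 applies to Example 1 with arbitrarily many private variables and linear constraints. Enumeration would not give this result, since even a three-dimensional image of a polytope can have exponentially many vertices.

### 7.2 Limits of Cut-and-Play

Theorem 1(ii.) charges nothing for computation between oracle calls. It therefore applies to CnP when it starts from a bounding box and obtains its cuts from the optimization oracle. This remains true if the approximate games are solved at no cost, and for any rule that selects their equilibria. The bound does not cover cuts derived from an explicit formulation.

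The knapsack games in [4] have diagonal interactions, with coefficients $a_j$ and $b_j$ for item $j$. For two players, such an interaction has complex rank at most one exactly when some nonnegative weights, not both zero, satisfy $\alpha a_j+\beta b_j=0$ for all items but at most one. For every other diagonal interaction, an efficient method must use more about the feasible sets than oracle access and a size bound.

## 8 Concluding Remarks

For two players with bounded polyhedral hulls, equilibrium computation reduces to optimization in expected polynomial time exactly when the complex rank is at most one. Every other interaction requires exponentially many oracle calls.

Walk-and-Wind establishes tractability, but its polynomial has large degree, and we make no claim about its practical performance. Its constants must depend on the interaction, because rotations by small angles are tractable while their limit, pure coordination, is not. We do not know whether randomness is necessary, or what replaces the complex rank for three or more players.

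## References

[1] B. Adsul, J. Garg, R. Mehta, M. Sohoni, and B. von Stengel. Fast algorithms for rank-1 bimatrix games. *Operations Research*, 2021. arXiv:1812.04611.

[2] Y. Babichenko and A. Rubinstein. Settling the complexity of Nash equilibrium in congestion games. *STOC*, 2021.

[3] S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020. arXiv:2001.02968.

[4] M. Carvalho, G. Dragotto, A. Lodi, and S. Sankaranarayanan. The Cut-and-Play algorithm: Computing Nash equilibria via outer approximations. arXiv:2111.05726.

[5] M. Carvalho, A. Lodi, and J. P. Pedroso. Computing equilibria for integer programming games. *European Journal of Operational Research*, 2022.

[6] J. Dodziuk. Difference equations, isoperimetric inequality and transience of certain random walks. *Transactions of the AMS*, 1984.

[7] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 2010.

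[8] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[9] F. R. Gantmacher. *The Theory of Matrices*, volume 2. Chelsea, 1959.

[10] J. Garg, A. X. Jiang, and R. Mehta. Bilinear games: Polynomial time algorithms for rank based subclasses. *WINE*, 2011. arXiv:1109.6182.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] J. L. Heyman and A. Gupta. Rank reduction in bimatrix games. arXiv:1904.00457.

[13] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

[14] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023. arXiv:2310.09157.

[15] R. Kannan and T. Theobald. Games of fixed rank: A hierarchy of bimatrix games. *Economic Theory*, 2010.

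[16] G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality. *Transactions of the AMS*, 1988.

[17] A. McLennan and R. Tourky. Imitation games and computation. *Games and Economic Behavior*, 2010.

[18] R. Mehta. Constant rank two-player games are PPAD-hard. *SIAM Journal on Computing*, 2018.

[19] L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*. Princeton University Press, 1964.

[20] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[21] S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.

[22] W. M. Wonham. On pole assignment in multi-input controllable linear systems. *IEEE Transactions on Automatic Control*, 1967.

## A Proof of Proposition 1

Start from a $\xi^2$-equilibrium, with $\xi$ small. Write its two points as convex combinations of at most $p+2$ and $q+2$ vertices. Regret is nonnegative and affine in a player's own strategy, so every vertex of weight at least $\xi$ has regret at most $\xi$. Let $V^1$ and $V^2$ be the sets of these vertices. Deleting the other vertices and renormalizing moves each point by at most $2^{O(L)}\xi$.

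Consider the linear program whose variables are probability vectors on $V^1$ and $V^2$ and a slack $\vartheta\ge0$. It minimizes $\vartheta$, subject to the following constraints: against the opponent's mean, no vertex of $\mathcal P^i$ earns more than $\vartheta$ above any vertex of $V^i$. The renormalized weights show that the optimum is at most $2^{O(L)}\xi$.

This program has boundedly many variables, and each constraint has encoding length polynomial in $L$, independently of $\xi$. By Cramer's rule, its optimum is either zero or at least $2^{-\operatorname{poly}(L)}$. For a suitable $\xi=2^{-\operatorname{poly}(L)}$, the optimum is therefore zero. Task (a.) finds an optimal solution, which is an exact MNE. ∎

## B Proof of Proposition 2

After exchanging the players if necessary, we have $A=a_0b_0^\top-\beta_0B$ with $\beta_0\ge0$, where the data can be taken real algebraic. For a small $\xi>0$, choose rational approximations $a,b,\beta$ within $\xi$, with $O(\log(1/\xi))$ bits and $\beta\ge\xi/2$. The matrix $A'=ab^\top-\beta B$ is within $O(\xi)$ of $A$.

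For rational $\lambda$, consider the zero-sum game in which player 1 maximizes and player 2 minimizes

$$H_\lambda=\lambda a^\top x-s-\beta(x^\top By-t).$$

Task (a.) computes a saddle point; let $y_\lambda$ be its $y$-component. Let $R=2^{O(L)}$ bound $|b^\top y|$. The quantity $b^\top y_\lambda-\lambda$ is nonnegative at $-R$ and nonpositive at $R$. Bisection gives $\lambda_-\le\lambda_+$ with these same signs and $\lambda_+-\lambda_-\le\xi^2$.

Take the convex combination of the two saddle points whose weights cancel the two signed quantities. At this profile, $\lambda:=b^\top y$ lies in $[\lambda_-,\lambda_+]$. Each saddle point has duality gap at most $2^{O(L)}\xi^2$ for $H_\lambda$. The gap is convex in the profile, so the combination satisfies the same bound.

Because $\lambda=b^\top y$, this gap equals player 1's regret for $A'$ plus $\beta$ times player 2's regret. Both regrets in the original game are therefore at most $2^{O(L)}\xi$. Choosing $\xi=2^{-O(L)}\varepsilon$ completes the proof. ∎
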